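# When to stop the stochastic quasigradient method: Consistency of Cesàro estimates without uniform convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic quasigradient method with Cesàro averaging when it draws $M$ times, with replacement, from $N$ independent observations. Ermoliev, Keyzer and Norkin proved that this estimator is consistent if the sample risk converges uniformly, a hypothesis that may fail when the number of parameters grows with $N$. For convex losses with bounded subgradients on a bounded convex set, we remove this hypothesis and find stopping rules that are necessary and sufficient for the excess risk to vanish uniformly over all dimensions. For steps $t^{-\alpha}$ and $M\to\infty$, the rule is $\limsup M/(N\log N)\le\alpha$ if $0<\alpha\le1/2$. If $1/2<\alpha\le1$, it is that the steps sum to $o(N)$. For a constant step $\rho\le1$ we give the exact rule and also the worst-case excess risk up to absolute constants, except when $\rho<N^{-1/2}$ and $N<M<N\log N$, where a factor $(M/N)^2$ remains. The examples behind the lower bounds have a dimension at least exponential in $N$.

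## 1. Introduction

A flexible form adapts to the data by using many basis functions, and it respects theory by confining their coefficients to a convex set. Ermoliev, Keyzer and Norkin (2002) estimate such forms by the stochastic quasigradient (SQG) method. They draw repeatedly from a sample of size $N$, take $M$ projected steps of sizes $\rho_t$, and report the Cesàro average of the iterates. Their Theorem 5.2 shows that this average converges in probability if the sample risk converges uniformly to a strictly convex true risk, $\sum\rho_t\to\infty$ and $\sum\rho_t^2/\sum\rho_t\to0$. They present the conditions on the steps as a stopping criterion.

This criterion only says how long the method must run at least. With a fixed number of parameters no more is needed. When the number of parameters grows with the sample, uniform convergence can fail (Shalev-Shwartz et al., 2010; Feldman, 2016), and the method can also run for too long.

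Several results bear on how long is too long. For a constant step $\rho$, Bassily et al. (2020) bound the excess risk in every dimension by a multiple of
$$\frac1{\rho M}+\rho\sqrt M+\frac{\rho M}N. \tag{1.1}$$
Amir et al. (2021) show that the first two terms are needed for full-batch gradient descent. For sampling with replacement the second term is not always needed, since Koren et al. (2022) obtain the rate $N^{-1/2}$ with $M=N$ and suitable averaging weights. Vansover-Hager et al. (2025) show that it is needed once $M$ exceeds a multiple of $N\log N$. The third term has been matched in a smooth setting without a bound on the parameter set (Zhang et al., 2023). For Lipschitz losses on a bounded set, the lower bound of Burla and Livni (2026) for gradient descent holds already in linear dimension, but becomes of constant order only when $\rho M$ reaches $N^{3/2}$.

To our knowledge, two questions were left open: what happens between one pass and $\log N$ passes through the data, and whether the third term of (1.1) is real for Lipschitz losses on a bounded set. An exact stopping criterion depends on both answers.

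### *Overview*

We answer both questions in the worst case over all dimensions. For $N^{-1/2}\le\rho\le1$ and $M\ge N$, the worst-case excess risk has the order
$$\frac NM\log\big(1+\rho\,e^{M/N}\big).$$
Thus any fixed number of passes costs only a constant factor, and overfitting sets in after $\log(1/\rho)$ passes. For $M\ge N\log N$, all three terms of (1.1) are attained, up to the trivial bound on the risk. From these bounds and their versions for variable steps we derive the main result, Theorem 5.3. It gives necessary and sufficient stopping rules for constant steps and for steps $t^{-\alpha}$.

Section 2 sets out the model. Section 3 bounds the risk by means of the observations that have not yet been drawn. Section 4 describes two ways of overfitting. Section 5 derives rates and consistency, and section 6 concludes. Known tools are collected in the Appendix.

## 2. Introducing the approach

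### *The estimation problem*

Let $z_1,\dots,z_N$, $N\ge2$, be independent observations with a common distribution. The true risk and the sample risk are
$$F(\beta)=Ef(\beta,z),\qquad F^N(\beta)=\frac1N\sum_{i=1}^Nf(\beta,z_i).$$
In regression, $z=(x,y)$ and $f(\beta,z)=L(y-h(x)'\beta)$. We write $\beta^*$ for a minimizer of $F$ on the feasible set $B$, and $F^*=F(\beta^*)$.

**Assumption L (loss function and feasible set).**

(a) $B\subset R^n$ is convex and compact, with diameter at most one.

(b) $f(\cdot,z)$ is convex and 1-Lipschitz on $R^n$, and $f(\beta,\cdot)$ is integrable.

(c) The quasigradient $\xi(\beta,z,u)$ is measurable, $\|\xi\|\le1$, and its mean over the auxiliary random variable $u$ belongs to $\partial f(\beta,z)$. ◊

The bounds of one are a choice of units. A convex loss with subgradients bounded by one on $B$ only can be extended to $R^n$ as $\inf_{b\in B}\{f(b,z)+\|\beta-b\|\}$. The variable $u$ allows sampling from a kernel density: $\xi$ is then a subgradient at the perturbed observation $z+u$, and $f$ is the smoothed loss.

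### *The Cesàro estimate*

Let the indices $i_t$ be uniform on $\{1,\dots,N\}$. All $z_i$, $i_t$ and $u_t$ are independent, and the $u_t$ are identically distributed. Given a deterministic $\beta^1\in B$ and deterministic steps $\rho_t>0$, set
$$\beta^{t+1}=\Pi_B\big(\beta^t-\rho_t\,\xi(\beta^t,z_{i_t},u_t)\big),\qquad \bar\beta=\frac1S\sum_{t=1}^M\rho_t\beta^t, \tag{2.1}$$
where $\Pi_B$ is the projection on $B$. Throughout,
$$S=\sum_{t=1}^M\rho_t,\qquad Q=\sum_{t=1}^M\rho_t^2,\qquad \kappa=\frac MN .$$
The step conditions of Ermoliev, Keyzer and Norkin read
$$S\to\infty,\qquad Q/S\to0. \tag{2.2}$$

A *problem* is a choice of $n$, $B$, $f$, $\xi$, $\beta^1$ and the distributions of $z$ and $u$ that satisfies Assumption L. For given $N$, $M$ and steps, the worst-case excess risk is
$$R=\sup_{\text{problems}}\ \big(EF(\bar\beta)-F^*\big)\le1. \tag{2.3}$$
We call a choice of $M(N)$ and steps *uniformly consistent* if $R\to0$ as $N\to\infty$. The excess risk then vanishes along every sequence of problems, however fast the dimension grows. In particular, $B$ may be an outer approximation $B^N$ of a constraint set, chosen independently of the sample.

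The signs $\lesssim$, $\gtrsim$ and $\asymp$ denote relations up to absolute constants. Logarithms are natural.

## 3. Bounding the risk by the observations not yet drawn

An observation that has not been drawn is independent of the current iterate. It therefore contributes the true risk to $F^N$. Koren et al. (2022) use this fact for the first $N$ draws. We combine it with the nonnegativity of the remainder in the subgradient inequality, a device that Carmon et al. (2024) apply to exact minimizers.

A given index is absent from $i_1,\dots,i_{t-1}$ with probability $p_t=(1-1/N)^{t-1}$. We denote the normal cone of $B$ at $y$ by $\mathcal N_B(y)$.

**Lemma 3.1 (contribution of undrawn observations).** *Let $y\in B$ and $v\in\partial F(y)+\mathcal N_B(y)$ be deterministic, with $\|v\|\le1$. Put $D(\beta)=F(\beta)-F(y)-\langle v,\beta-y\rangle$. Then $D\ge0$ on $B$ and*
$$p_t\,ED(\beta^t)\le E\big[F^N(\beta^t)-F^N(y)-\langle v,\beta^t-y\rangle\big]+\frac3{\sqrt N}\big(E\|\beta^t-y\|^2\big)^{1/2}. \tag{3.1}$$

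**Proof.** By Lemma A.1, $v=Eg(z)+\nu$ with $g(z)\in\partial f(y,z)$ and $\nu\in\mathcal N_B(y)$. The function
$$d(\beta,z)=f(\beta,z)-f(y,z)-\langle g(z)+\nu,\beta-y\rangle$$
is nonnegative for $\beta\in B$ and has mean $D(\beta)$.

Let $\pi_t$ be the fraction of indices absent from $i_1,\dots,i_{t-1}$. Given the indices, $\beta^t$ is independent of every undrawn $z_i$. Dropping the nonnegative terms of the drawn observations, we get
$$E[\pi_tD(\beta^t)]\le E\,\frac1N\sum_{i=1}^N d(\beta^t,z_i).$$
The average on the right equals the bracket in (3.1) minus $\langle\hat g-Eg,\beta^t-y\rangle$, where $\hat g$ is the sample mean of the $g(z_i)$. We have $E\|\hat g-Eg\|^2\le1/N$.

Two given indices are both absent with probability $(1-2/N)^{t-1}\le p_t^2$. Hence $\pi_t$ has mean $p_t$ and variance at most $1/N$. Also $D(\beta)\le2\|\beta-y\|$. Applying the Cauchy–Schwarz inequality to $E\langle\hat g-Eg,\beta^t-y\rangle$ and to $E[(p_t-\pi_t)D(\beta^t)]$ gives (3.1). □

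Call $J_k=\{t\le M:(k-1)N<t\le kN\}$ the $k$-th pass. Let $S_k$ and $Q_k$ be the sums of $\rho_t$ and $\rho_t^2$ over $J_k$.

**Theorem 3.1 (risk accumulated pass by pass).** *For arbitrary steps,*
$$R\le\frac1S\sum_{k=1}^{\lceil\kappa\rceil}\min\{S_k,\ 6e^k(1+Q_k)\}. \tag{3.2}$$

**Proof.** Put $\Delta_t=EF(\beta^t)-F^*\le1$. By convexity it suffices to show that $\sum_{J_k}\rho_t\Delta_t\le6e^k(1+Q_k)$.

Note that $S_k\le\sqrt{NQ_k}$. For $k\ge N$ this already gives the claim. For $k<N$, apply Lemma 3.1 with $y=\beta^*$ and $v=0$, and then (A.2):
$$\sum_{t\in J_k}\rho_tp_t\Delta_t\le\frac{1+Q_k}2+\frac{3S_k}{\sqrt N}\le\frac{1+Q_k}2+3\sqrt{Q_k}\le2(1+Q_k).$$
On $J_k$ we have $p_t\ge e^{-kN/(N-1)}\ge e^{-k-1}$, and $2e\le6$. □

For a constant step $\rho$ the bound takes a closed form. If $M\le N$, it gives
$$R\le6e\Big(\frac1{\rho M}+\rho\Big). \tag{3.3}$$
If $M>N$, put $\tilde\rho=\rho+1/(\rho N)$. The $k$-th term of (3.2) is at most $\rho N\min\{1,6\tilde\rho e^k\}$. For $y>0$,
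$$\log\frac{1+y}{1+y/e}\ge\frac{(1-1/e)\,y}{1+y}\ge\frac14\min\{1,y\}.$$
The resulting sum telescopes, and
$$R\le\frac4\kappa\log\big(1+6\tilde\rho\,e^{\kappa+1}\big). \tag{3.4}$$

### *Small steps*

When $\rho<N^{-1/2}$, the term $1/(\rho N)$ dominates in $\tilde\rho$. To prevent its multiplication by $e^\kappa$, we compare the iterates with a deterministic path for the true risk, as do Amir et al. (2022).

**Theorem 3.2 (risk for small constant steps).** *Assume that $\rho_t=\rho\le1$ and $1\le\kappa\le N-1$. Then*
$$R\le\frac{11}{\rho M}+130\,\rho\kappa e^\kappa.$$

**Proof.** Let $y^1=\beta^1$, and let $y^{t+1}$ minimize $F(y)+\|y-y^t\|^2/(2\rho)$ on $B$. Then
$$v^t=(y^t-y^{t+1})/\rho\in\partial F(y^{t+1})+\mathcal N_B(y^{t+1}).$$
Hence $\rho\|v^t\|^2\le F(y^t)-F(y^{t+1})\le\rho\|v^t\|$, so that $\|v^t\|\le1$. For every $\beta$,
$$\|\beta-y^{t+1}\|^2\le\|\beta-y^t\|^2+2\rho\langle v^t,\beta-y^{t+1}\rangle. \tag{3.5}$$
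Take $\beta=\beta^*$, for which $\langle v^t,\beta^*-y^{t+1}\rangle\le F^*-F(y^{t+1})$, and sum over $t$. This gives the first of the following bounds, and summation by parts then gives the second:
$$\sum_{t=1}^M\big(F(y^{t+1})-F^*\big)\le\frac1{2\rho},\qquad \sum_{t=1}^Mt\|v^t\|^2\le\frac1\rho\Big(1+\frac1{2\rho}\Big)\le\frac2{\rho^2}. \tag{3.6}$$

Put $r_t^2=E\|\beta^t-y^t\|^2$ and $s_t^2=E\|\beta^t-y^{t+1}\|^2$, so that $r_1=0$ and $s_t\le r_t+\rho$. Let $D_t\ge0$ be the value $ED(\beta^t)$ of Lemma 3.1 for $y=y^{t+1}$ and $v=v^t$. Combining (A.1), (3.5) and (3.1), we obtain
$$r_{t+1}^2\le r_t^2+\rho^2-2\rho p_tD_t+6\rho s_t/\sqrt N. \tag{3.7}$$
Therefore $s=\max_{\tau\le t}s_\tau$ satisfies $s^2\le2\rho^2t+12\rho ts/\sqrt N$. It follows that $s_t\le14\rho\sqrt{t\kappa}$ for $t\le M$.

Now sum (3.7) and use $p_t\ge e^{-\kappa-1}$. This yields
$$\frac1M\sum_{t=1}^MD_t\le43\rho\kappa e^{\kappa+1}.$$
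By (3.6) and the Cauchy–Schwarz inequality,
$$\frac1M\sum_{t=1}^M\|v^t\|s_t\le\frac{20}{\sqrt N}\le10\Big(\frac1{\rho M}+\rho\kappa\Big).$$
Finally, $EF(\beta^t)\le F(y^{t+1})+D_t+\|v^t\|s_t$. Averaging over $t$ and adding the three bounds proves the theorem. □

## 4. Two ways of overfitting

We first record that a short run must fail. Take $B=[0,1]$, $\beta^1=1$ and $f=g\beta$ with $g=\min\{1,1/(2S)\}$. All iterates are at least $1/2$, and so
$$R\ge\tfrac14\min\{1,1/S\}. \tag{4.1}$$

### *Overfitting driven by the step size*

The first example has known ingredients. It uses a direction that the drawn observations do not penalize (Shalev-Shwartz et al., 2010; Feldman, 2016). It moves along that direction by overshooting kinks (Bassily et al., 2020; Amir et al., 2021). It also stores past draws in the iterate (Livni, 2024; Vansover-Hager et al., 2025).

The new element is that the direction is chosen before the sample is exhausted. The remaining observations push the iterate back, and the movement is renewed cyclically so as to withstand them. The example relies on a particular choice of subgradients at the kinks.

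**Theorem 4.1 (overfitting before the sample is exhausted).** *Let $2\le L\le M$, $T=M-L$ and $0<\rho\le1$. Assume that $\rho\le\rho_t\le2\rho$ for $T<t\le M$. Then*
$$R\ge10^{-5}\,\frac{\rho L}S\,\min\big\{1,\ \rho\sqrt L,\ \rho e^{T/N}\big\}.$$

**Proof.** *The problem.* Put
$$q=\lfloor\min\{L/2,\rho^{-2}\}\rfloor,\qquad K=16q,\qquad p=p_{T+1},\qquad b=\max\{2,\lceil p\sqrt K\rceil\}.$$
Let $z$ be uniform on $Z=\{1,\dots,bN\}$, and let $\mathcal A$ be the ordered list of all $N$-element subsets of $Z$. The parameter is $\beta=(w,v,x)$, with coordinates $w_{a,j}$ for $a\in\mathcal A$ and $j\in\{0,\dots,K-1\}$, coordinates $v_z$ for $z\in Z$, and a scalar $x$. With $m_a(w)=K^{-1/2}\sum_jw_{a,j}$, define
$$f(\beta,z)=\frac1{32}\Big[\max_{a,j}(-w_{a,j})_++\frac2{\sqrt K}\max_a\,(m_a)_++2\max_{a\ni z}\,(m_a)_+\Big]+\varepsilon(-v_z)_+-\varepsilon x,$$
$$B=\{w\ge0,\ \|w\|\le1/4\}\times[0,\varepsilon S]^Z\times[0,\varepsilon S],\qquad\beta^1=0.$$
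For small $\varepsilon>0$, Assumption L(a),(b) holds. Since $F^*\le F(0,0,\varepsilon S)=-\varepsilon^2S$ and $P\{z\in a\}=1/b$,
$$F(\beta)-F^*\ge\frac{m_a(w)}{16b}\qquad\text{for all }\beta\in B,\ a\in\mathcal A. \tag{4.2}$$

*The subgradients.* We specify them at the finitely many points that can be reached, and choose them arbitrarily elsewhere. The $x$-component is $-\varepsilon$. Thus $x^t=\varepsilon\sum_{\tau<t}\rho_\tau$, and the iterate determines $t$.

For $t\le T$ the $w$-component is zero. The $v$-component is $-\varepsilon e_z$ if $v_z=0$, and zero otherwise. Hence $w^{T+1}=0$, and the support of $v^{T+1}$ is the set of values drawn so far. This set has at most $N$ elements. Let $a$ be the first member of $\mathcal A$ that is disjoint from it.

For $t>T$ the $v$-component is zero, so the iterate also determines $a$. With $j(t)=t\bmod K$, the $w$-component is
$$\frac1{32}\Big[-e_{a,j(t)}+\frac2{\sqrt K}\nabla m_a+2\cdot1\{z\in a\}\,\nabla m_a\Big].$$
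This is a subgradient provided that $w\ge0$, all blocks other than $a$ vanish, and $w_{a,j(t)}=0$.

These three properties persist by induction. Put $\gamma=\rho/32$. Step $t$ adds between $\gamma$ and $2\gamma$ to coordinate $j(t)$ of block $a$. It subtracts between $2\gamma/K$ and $4\gamma/K$ from every coordinate of the block. If $z_{i_t}\in a$, it subtracts at most $4\gamma/\sqrt K$ more. Negative coordinates are then set to zero. The resulting vector has squared norm at most $4\gamma^2K\le1/16$, so it is indeed the projection. In $K$ steps the subtractions total at least $2\gamma$. Each coordinate is therefore back at zero when its next turn comes.

*The risk.* Let $t>T$. If $i_t$ occurred among the first $T$ indices, then $z_{i_t}\notin a$. Otherwise $z_{i_t}$ is independent of $a$. Hence
$$P\{z_{i_t}\in a\}=p/b\le K^{-1/2}.$$
For $T+q<t\le M$ and $1\le r\le q$, coordinate $j(t-r)$ was raised at step $t-r$ and has undergone $r$ subtractions since. Thus
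$$Ew^t_{a,j(t-r)}\ge\gamma-r\Big(\frac{4\gamma}K+\frac{4\gamma}K\Big)\ge\frac\gamma2 .$$
It follows that $Em_a(w^t)\ge\gamma\sqrt q/8$ for at least $L/2$ values of $t$, each of weight at least $\rho/S$. By (4.2),
$$R\ge\frac{\rho L}S\cdot\frac{\rho\sqrt q}{8192\,b}.$$
Finally, $b\le6\max\{1,p\sqrt q\}$, $p\le e^{-T/N}$ and $\rho\sqrt q\ge\frac12\min\{1,\rho\sqrt L\}$. Since $12\cdot8192<10^5$, the theorem follows. □

### *Overfitting driven by the sample risk*

With very small steps, the method overfits only if the sample risk itself leads it to a bad point. We construct a problem in which the sample risk has a bad minimizer and rises from it with a slope of order $1/N$. The loss is that of a least norm regression, and the choice of subgradients plays no role.

**Lemma 4.1 (a sharp but misleading minimum).** *For every $N$ and $0<\theta\le1/2$ there is a problem with $\operatorname{diam}B\le\sqrt2\,\theta$ and the following property. With probability at least $1/2$, there is a point $\hat\beta\in B$, depending on the sample, such that*
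$$F^N(\hat\beta)=0,\qquad F^N(\beta)\ge\frac{\|\beta-\hat\beta\|}{6N}\ \text{ for all }\beta\in B,\qquad F(\hat\beta)-F^*\ge\frac\theta5 .$$

**Proof.** Let $z$ be uniform on $Z=\{1,\dots,100N^2\}$. On the $N$-element subsets of $Z$ consider the metric $d(a,a')=|a\setminus a'|$. For $\sigma\in[0,1]$, let $\varphi(a,\sigma)\in\bigotimes_{z\in Z}R^2$ be the tensor product whose $z$-th factor is
$$(1,0)\ \text{ if }z\in a,\qquad\big(\sqrt{1-\sigma^2},\,\sigma\big)\ \text{ if }z\notin a.$$
Then $\langle\varphi(a,\sigma),\varphi(a',\sigma)\rangle=(1-\sigma^2)^{d(a,a')}$. The functions $\Phi(a)=\varphi(a,\cdot)$ are thus unit vectors in $L^2([0,1];\bigotimes_zR^2)$ with nonnegative inner products.

Let $P_z$ be the orthogonal projection that annihilates the first coordinate of the $z$-th factor. Then
$$\langle P_z\Phi(a),P_z\Phi(a')\rangle=1\{z\notin a\cup a'\}\int_0^1\sigma^2(1-\sigma^2)^{d(a,a')}d\sigma. \tag{4.3}$$
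Identify the span of the $\Phi(a)$ with $R^n$, and set
$$B=\theta\operatorname{conv}\{\Phi(a)\},\qquad f(\beta,z)=\|P_z\beta\|.$$
Any subgradients and any starting point may be used.

With probability at least $1/2$ the observations are distinct. They then form an $N$-element set $s$. Put $\hat\beta=\theta\Phi(s)$, so that $F^N(\hat\beta)=0$.

Let $\beta=\theta\sum_a\mu_a\Phi(a)$ for a probability vector $\mu$. By (4.3), the triangle inequality $d(a,a')\le d(a,s)+d(a',s)$, and Jensen's inequality,
$$\frac{\|P_z\beta\|}\theta\ge\Big(\int_0^1\Big[\sigma\sum_{a\not\ni z}\mu_a(1-\sigma^2)^{d(a,s)}\Big]^2d\sigma\Big)^{1/2}\ge\sum_{a\not\ni z}\frac{\mu_a}{2(d(a,s)+1)} .$$
When we sum over $z\in s$, each set $a$ is counted $d(a,s)$ times. Therefore
$$F^N(\beta)\ge\frac\theta N\sum_a\frac{\mu_a\,d(a,s)}{2(d(a,s)+1)}\ge\frac{\theta(1-\mu_s)}{4N}.$$
Since $\|\beta-\hat\beta\|\le\sqrt2\,\theta(1-\mu_s)$, the second property follows.

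By (4.3), $F(\hat\beta)\ge0.99\,\theta/\sqrt3>0.57\,\theta$. Let $\beta^\circ$ correspond to the uniform $\mu$. Two independent uniform $N$-element subsets intersect with probability at most $1/100$. Hence (4.3) gives, for every $z$,
$$\frac{\|P_z\beta^\circ\|^2}{\theta^2}\le\int_0^1\sigma^2(1-\sigma^2)\,d\sigma+\frac1{300}=\frac{41}{300}.$$
So $F^*<0.37\,\theta$, which proves the third property. □

With $\theta=1/2$, the lemma shows that, with probability at least $1/2$, every point of $B$ that minimizes the sample risk to within $1/(120N)$ has excess risk at least $1/20$.

**Theorem 4.2 (overfitting after a long run).** *For arbitrary steps, $0<\theta\le1/2$ and $0\le t_0<M$,*
$$R\ge\frac12\Big[\frac\theta5-\frac1S\sum_{t\le t_0}\rho_t-\frac{3N}S\Big(2\theta^2+\sum_{t_0<t\le M}\rho_t^2\Big)\Big].$$

**Proof.** Take the problem of Lemma 4.1 and condition on a sample for which $\hat\beta$ exists. By the lemma and (A.2) with $y=\hat\beta$,
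$$\sum_{t_0<t\le M}\rho_tE\|\beta^t-\hat\beta\|\le3N\Big(2\theta^2+\sum_{t_0<t\le M}\rho_t^2\Big).$$
The earlier iterates lie within distance one of $\hat\beta$. Since $F(\bar\beta)-F^*\ge\theta/5-\|\bar\beta-\hat\beta\|$, the conditional excess risk is at least the expression in square brackets. Such samples have probability at least $1/2$, and the excess risk is nonnegative for all others. □

## 5. Consistency of estimators

We first give sufficient conditions for arbitrary steps. We then determine the worst-case risk for constant steps, and finally derive the exact stopping rules.

### *Arbitrary steps*

Define
$$U=E\sup_B|F^N-F|,\qquad V=\Big(\sum_{t=1}^M\min\{1,t/N\}\rho_t^2\Big)^{1/2}+\frac SN,\qquad W=\frac1S\sum_k\min\{S_k,e^k(1+Q_k)\}.$$

**Theorem 5.1 (weak consistency of Cesàro estimates).** *For every problem,*
$$EF(\bar\beta)-F^*\le\frac{1+Q}{2S}+6\min\{U,V,W\}.$$
*Hence, along any sequence of problems, (2.2) and $\min\{U,V,W\}\to0$ imply that $F(\bar\beta)-F^*\to0$ in mean.*

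**Proof.** By (A.2) and convexity, $EF^N(\bar\beta)\le F^*+(1+Q)/(2S)$. This gives the bound with $U$. The bound with $V$ is Lemma A.3, and the bound with $W$ is Theorem 3.1. □

The case $U\to0$ is the argument of Ermoliev, Keyzer and Norkin. The quantities $V$ and $W$ depend on $N$ and the steps alone.

Convergence of the parameters follows as in their Theorem 5.2. Suppose that $F(\beta)-F^*\ge\gamma(\varepsilon)>0$ whenever $\beta\in B$ and $\|\beta-\beta^*\|\ge\varepsilon$, with $\gamma$ independent of $N$. Markov's inequality then gives $\|\bar\beta-\beta^*\|\to0$ in probability.

### *The worst-case risk for constant steps*

**Theorem 5.2 (order of the excess risk).** *Let $\rho_t=\rho\le1$.*

(a) *If $M\le N$ or $\rho\ge N^{-1/2}$, then*
$$R\asymp\min\Big\{1,\ \frac1{\rho M}+\frac1\kappa\log\big(1+\rho(e^\kappa-1)\big)\Big\}.$$

(b) *If $M\ge N\log N$, then*
$$R\asymp\min\Big\{1,\ \frac1{\rho M}+\rho\sqrt M+\frac{\rho M}N\Big\}.$$

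(c) *If $\rho<N^{-1/2}$ and $N<M<N\log N$, then, with $X=\min\{e^\kappa,\sqrt N\}$,*
$$\min\Big\{1,\frac1{\rho M}+\frac{\rho X}\kappa\Big\}\lesssim R\lesssim\min\Big\{1,\frac1{\rho M}+\rho X\kappa\Big\}.$$

**Proof.** The term $1/(\rho M)$ in all lower bounds comes from (4.1). This also settles the case $M<8$, so let $M\ge8$. Theorem 4.1 gives
$$R\gtrsim\frac LM\min\big\{1,\rho\sqrt L,\rho e^{(M-L)/N}\big\},\qquad2\le L\le M. \tag{5.1}$$

We claim that, for all $M$ and $\rho\le1$,
$$R\gtrsim\min\{1,\rho M/N\}. \tag{5.2}$$
For $M<8$ this follows from (4.1). For $M\ge8$, (5.1) with $L=\lceil M/2\rceil$ gives $R\gtrsim\min\{1,\rho\sqrt M,\rho M/N\}$. This implies (5.2) unless both $M>7200N^2$ and $\rho<1/(120N)$. In that case apply Theorem 4.2 with $t_0=0$ and $\theta=\min\{1/2,\rho M/(120N)\}$. Both $6N\theta^2/(\rho M)$ and $3N\rho$ are at most $\theta/20$. Hence $R\ge\theta/20$, and (5.2) holds.

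(a) For $\kappa\le1$ the logarithmic term has the order $\rho$. The upper bound is (3.3), and the lower bound is (5.1) with $L=M$.

For $\kappa>1$ and $\rho\ge N^{-1/2}$, put $y=\rho e^\kappa$. The logarithmic term has the order $\kappa^{-1}\log(1+y)$. The upper bound follows from (3.4), because $\tilde\rho\le2\rho$. For the lower bound take $L=\lceil N\max\{1,\log y\}\rceil\le M$. Then $\rho\sqrt L\ge1$ and $\rho e^{(M-L)/N}\ge e^{-2}\min\{1,y\}$. By (5.1),
$$R\gtrsim\kappa^{-1}\max\{1,\log y\}\min\{1,y\}\ge\tfrac12\kappa^{-1}\log(1+y).$$

(b) The upper bound follows from Lemma A.3. For the lower bound take $L=\lceil M/4\rceil$. Since $\kappa\ge\log N$,
$$e^{(M-L)/N}\ge e^{-1/2}e^{\kappa/2}e^{\kappa/4}\ge\sqrt{M/(2e)}.$$
Thus (5.1) gives $R\gtrsim\min\{1,\rho\sqrt M\}$, and (5.2) gives the last term.

(c) The lower bound is (5.1) with $L=N$. The upper bound follows from Theorem 3.2 if $X=e^\kappa$, and from Lemma A.3 if $X=\sqrt N$. □

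### *The exact stopping criterion*

**Theorem 5.3 (necessary and sufficient stopping rules).** *Let $M=M(N)$ and $N\to\infty$.*

(a) *A constant step $\rho=\rho(N)\le1$ is uniformly consistent if and only if*

- (i) *$\rho\to0$ and $\rho M\to\infty$;*
- (ii) *$\rho M/N\to0$;*
- (iii) *$\min\Big\{\rho^2M,\ \Big(1-\dfrac{N\log(1/\rho)}M\Big)_+\Big\}\to0$.*

(b) *Steps $\rho_t=t^{-\alpha}$ with $0<\alpha\le1/2$ are uniformly consistent if and only if $M\to\infty$ and*
$$\limsup\frac M{N\log N}\le\alpha .$$

(c) *Steps $\rho_t=t^{-\alpha}$ with $1/2<\alpha\le1$ are uniformly consistent if and only if $M\to\infty$ and $S/N\to0$.*

Condition (i) is (2.2). Conditions (ii) and (iii) take the place of uniform convergence. In (c), the condition $S/N\to0$ means $M=o(N^{1/(1-\alpha)})$ for $\alpha<1$, and $\log M=o(N)$ for $\alpha=1$.

**Proof.** (a) *Necessity.* Condition (i) follows from (4.1) and from (5.1) with $L=M$. Condition (ii) follows from (5.2). If (iii) fails, then for some $\delta\in(0,1)$ and along a subsequence,
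$$\rho^2M\ge\delta,\qquad N\log(1/\rho)\le(1-\delta)M.$$
Take $L=\lfloor\delta M\rfloor$. Then $\rho e^{(M-L)/N}\ge1$, and (5.1) gives $R\gtrsim\delta^2$ for large $N$.

*Sufficiency.* By passing to subsequences, we may assume that either $\rho^2M\to0$ or $\rho^2M\ge\delta>0$. In the first case $R\to0$ by Lemma A.3.

In the second case, (3.3) covers the indices with $M\le N$. For the others,
$$\tilde\rho\le\rho(1+\kappa/\delta).$$
If $\kappa$ stays bounded, (3.4) tends to zero because $\rho\to0$. If $\kappa\to\infty$, then (3.4) gives
$$R\le4\Big(1-\frac{\log(1/\rho)}\kappa\Big)_++\frac4\kappa\log\big(12e(1+\kappa/\delta)\big).$$
This tends to zero by (iii).

(b) By (4.1), $M\to\infty$ is necessary both here and in (c). We assume it from now on, so that (2.2) holds.

*Sufficiency.* For $M\le N$, Theorem 3.1 gives $R\le6e(1+Q)/S\to0$. For $M>N$ we have $S\ge N^{1-\alpha}$ and, for all $k$,
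$$1+Q_k\le1+Q_1\le N^{1-2\alpha}(2+\log N).$$
Let $k_0=\lfloor\alpha\log N-2\log\log N\rfloor$. The passes $k\le k_0$ contribute $O(1/\log N)$ to (3.2). Because the steps decrease, the later passes carry a fraction at most $(1-k_0N/M)_+$ of $S$. This fraction tends to zero by assumption.

*Necessity.* Suppose that $\kappa\ge(\alpha+\delta)\log N$ along a subsequence, for some $\delta>0$. Choose $\eta\in(0,1/4]$ with $(1-2\eta)(\alpha+\delta)\ge\alpha$. For large $N$, Theorem 4.1 applies with $L=\lceil\eta M\rceil$ and $\rho=M^{-\alpha}$. Since $S\le2\rho M$, we have
$$\frac{\rho L}S\ge\frac\eta2,\qquad\rho\sqrt L\ge\sqrt\eta,\qquad\rho e^{T/N}\ge\kappa^{-\alpha}e^{\eta\kappa-1}\to\infty.$$
So $R$ stays away from zero.

(c) Here $\sum_{t\ge1}\rho_t^2<\infty$, so the first term of $V$ tends to zero by dominated convergence. Sufficiency follows from Theorem 5.1.

Conversely, let $S\ge\delta N$ along a subsequence. Put $\theta=\min\{1/2,\delta/120\}$, and fix $t_0$ with $\sum_{t>t_0}\rho_t^2\le\delta\theta/60$. Theorem 4.2 gives $\liminf R\ge\theta/20$ along that subsequence. □

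## 6. Conclusion

Uniform convergence of the sample risk is not needed for consistency of the Cesàro estimate. It can be replaced by an upper limit on the length of the run, and we have found this limit exactly for constant steps and for steps $t^{-\alpha}$. With the customary steps $t^{-1/2}$, the method may make $(\frac12+o(1))\log N$ passes through the data, and no larger multiple of $\log N$.

The necessity statements concern the worst case over problems that may change with $N$, and our examples have a dimension at least exponential in $N$. For a given model a longer run may be harmless, as it is in fixed dimension. Three questions remain open: how the limit depends on the dimension, how to remove the factor $\kappa^2$ between the bounds of Theorem 5.2(c), and what the exact rule is for arbitrary step sequences.

## Appendix: Mathematical background

The first lemma is the interchange rule for subdifferentials and expectations.

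**Lemma A.1** (Rockafellar and Wets, 1982). *Under Assumption L(b), every element of $\partial F(y)$ has the form $Eg(z)$, where $g$ is measurable and $g(z)\in\partial f(y,z)$ almost surely.* ◊

The second is the basic inequality of the SQG-method (Nemirovski and Yudin, 1983).

**Lemma A.2 (progress on the sample risk).** *Let $y\in B$ be a function of the sample alone. Then, conditionally on the sample and hence also unconditionally,*
$$E\|\beta^{t+1}-y\|^2\le E\|\beta^t-y\|^2-2\rho_tE[F^N(\beta^t)-F^N(y)]+\rho_t^2. \tag{A.1}$$
*For every interval $J$ of iterations,*
$$\sum_{t\in J}\rho_tE[F^N(\beta^t)-F^N(y)]\le\frac12\Big((\operatorname{diam}B)^2+\sum_{t\in J}\rho_t^2\Big). \tag{A.2}$$

**Proof.** The projection does not increase the distance to $y$. Given the sample and the past, the quasigradient has its mean in $\partial F^N(\beta^t)$ and norm at most one. Expanding the square gives (A.1), and summation gives (A.2). □

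The third is the stability bound of Bassily et al. (2020). As in Hardt et al. (2016), it is started at the first use of an observation.

**Lemma A.3 (stability bound).** *For arbitrary steps,*
$$R\le\frac{1+Q}{2S}+2\Big(\sum_{t=1}^M\min\{1,t/N\}\rho_t^2\Big)^{1/2}+\frac{4S}N .$$

**Proof.** Fix $i$. Let $\tilde\beta^t$ be the run in which $z_i$ is replaced by an independent copy, with the same $i_t$ and $u_t$. Let $\tau$ be the first time that $i_t=i$, and put $a_t^2=E[\|\beta^t-\tilde\beta^t\|^2\mid\tau]$. Then $a_t=0$ for $t\le\tau$, and $a_{\tau+1}^2\le4\rho_\tau^2$.

At a later step the index differs from $i$ with probability $1-1/N$. In that case the cross term in the expansion of the squared distance has a nonpositive mean, by monotonicity of the subdifferential. Otherwise it is at most $4\rho_t\|\beta^t-\tilde\beta^t\|$. Thus
$$a_{t+1}^2\le a_t^2+4\rho_t^2+4\rho_ta_t/N .$$
Summing and solving the quadratic inequality for the largest $a_t$, we get
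$$\max_{t\le M}a_t\le2\Big(\sum_{\tau\le t\le M}\rho_t^2\Big)^{1/2}+\frac{4S}N .$$
Since $P\{\tau\le t\}\le\min\{1,t/N\}$, Jensen's inequality bounds the expected distance between the two Cesàro estimates by the last two terms in the lemma.

The estimate of the modified run is independent of $z_i$ and has the same law as $\bar\beta$. As $f$ is 1-Lipschitz, the same two terms bound $EF(\bar\beta)-Ef(\bar\beta,z_i)$. Average over $i$, and use $EF^N(\bar\beta)\le F^*+(1+Q)/(2S)$, which follows from (A.2). □
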